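# Shortcuts on the Unit Circle: No Algorithm Can Tell Whether a Sigmoidal Forecaster Is Stationary

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregressive neural network adds a bounded sigmoidal network to a linear shortcut. The roots of the shortcut determine whether the resulting process is ergodic, except when they reach the unit circle. This exception includes ordinary and seasonal skip connections. We show that no effective criterion can cover it. For a skip connection of any fixed lag $s\ge12$, one hidden tanh layer and Gaussian noise, both the halting problem and its complement reduce to ergodicity. Every checkable sufficient condition therefore misses some ergodic networks. For a single unit root at $1$, in contrast, we classify the process completely, at every order and depth.

## 1 Introduction

The stationarity theory of neural forecasters goes back to Leisch et al. (1999) and Trapletti et al. (2000). A sigmoidal network is bounded, so far from the origin the linear shortcut dominates. If all roots of the shortcut polynomial lie outside the unit circle, the process is ergodic. If one lies inside, it is transient. On the circle, Trapletti et al. found that ergodic, random-walk and transient behavior all occur. This leaves open how to tell them apart from the weights. The question arises whenever a network predicts the change since the last observation, or since the same month of the previous year.

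The known results are partial. Chan et al. (1985) classified threshold autoregressions of order one, and Meitz and Saikkonen (2022) gave sufficient conditions for higher-order models with one unit root. Stability is undecidable for noiseless saturated linear systems (Blondel et al., 2001) and for constrained lattice walks (Gamarnik, 2002), as is stationarity for signed ReLU Hawkes processes (Baeumer and Kresin, 2026). These results do not cover a scalar series with an analytic regression function and Gaussian noise at every step. On bounded state spaces, such noise is known to destroy computational power (Maass and Sontag, 1999; Braverman et al., 2012).

This paper contributes: 1) A complete classification for one unit root at $1$. 2) A proof that the general problem is undecidable, already for the lag-12 skip connection. 3) The stronger conclusion that neither ergodicity nor transience admits a complete system of checkable certificates.

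Specialists will recognize several ingredients. The classification follows the Lyapunov method of Lamperti (1960), as used for walks on strips by Georgiou and Wade (2014). The reduction uses fluid limits (Dai, 1995), piecewise affine encodings of machines (Koiran et al., 1994), clocked registers (Branicky, 1995), and geometrically accelerating computation (Asarin and Maler, 1998). We must also fit these into one scalar series with one hidden layer, recover from arbitrary states, and stop the computation before noise corrupts it.

## 2 Theory

We fix the model and then state the results. All proofs are in Appendix A.

### 2.1 Definitions

An *autoregressive neural network process* of order $p$ is given by

$$y_t=\sum_{i=1}^p\psi_i y_{t-i}+g(y_{t-1},\dots,y_{t-p})+\varepsilon_t,\tag{1}$$

where the $\varepsilon_t$ are independent standard Gaussians. The network $g$ consists of an affine map, a tanh layer, and any number of further Lipschitz layers. It is therefore bounded (Toller et al., 2024). We call $g$ *shallow* if only an affine output follows the tanh layer, and *rational* if all weights are rational. The *shortcut polynomial* is $\psi(z)=1-\sum_i\psi_iz^i$. A *skip connection of lag $s$* is the case $\psi(z)=1-z^s$.

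The states $X_t=(y_t,\dots,y_{t-p+1})$ form a Markov chain with a positive continuous $p$-step density. The chain is thus irreducible and aperiodic, and compact sets are small. Exactly one of the following cases holds, regardless of the initial state (Meyn and Tweedie, 2009).

**Definition 1 (Long-Run Behavior).** The process is *ergodic* if the law of $X_t$ converges in total variation to a unique stationary law. It is *transient* if $\|X_t\|\to\infty$ almost surely. It is *null recurrent* if it almost surely visits every ball infinitely often but has no stationary law.

For the next definition, let $\psi(z)=(1-z)\varphi(z)$, where $\varphi(z)=1-\sum_{i<p}\varphi_iz^i$ has no zeros with $|z|\le1$. Adding an unused lag if necessary, assume $p\ge2$.

**Definition 2 (Limit Drifts).** The limits $g_\pm=\lim_{l\to\pm\infty}g(x_1+l,\dots,x_p+l)$ depend only on the consecutive differences of $x$. The *limit drift* $\mu_\pm$ is the stationary mean of $g_\pm$ under the stable autoregression

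$$\Delta_t=\sum_{i<p}\varphi_i\Delta_{t-i}+g_\pm(\Delta_{t-1},\dots,\Delta_{t-p+1})+\varepsilon_t.\tag{2}$$

### 2.2 Results

With one unit root, these two numbers decide the matter.

**Theorem 1.** *Let $\psi(z)=(1-z)\varphi(z)$ be as above. Process (1) is ergodic if $\mu_+<0<\mu_-$, transient if $\mu_+>0$ or $\mu_-<0$, and null recurrent otherwise.*

Our main result shows that seasonal skip connections admit no such test.

**Theorem 2.** *Fix $s\ge12$. From a two-counter machine one can compute two shallow rational networks, each of order $2s$ and with a skip connection of lag $s$, with the following property. If the machine halts, the first process is ergodic and the second is transient. If it does not halt, the first is transient and the second is ergodic.*

**Corollary 3.** *Consider shallow rational networks with a skip connection of lag $s$. For $s=1$, the ergodic networks and the transient networks each form a recursively enumerable set. For every $s\ge12$, neither these sets nor their complements are recursively enumerable.*

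Thus any sound family of finite, mechanically checkable stationarity certificates is incomplete at lag 12. This applies in particular to Lyapunov functions accompanied by formal proofs of their drift inequalities.

## 3 Examples

Theorem 1 can sometimes be evaluated by hand. For $\alpha,\beta\ge0$, consider

$$y_t=y_{t-1}+\nu-\beta\tanh y_{t-1}+\alpha\tanh(y_{t-1}-y_{t-2})+\varepsilon_t.$$

Equation (2) becomes $\Delta_t=\nu\mp\beta+\alpha\tanh\Delta_{t-1}+\varepsilon_t$. With zero intercept, its stationary mean vanishes by symmetry. Coupling through the same noise then shows that $\mu_\pm$ has the sign of $\nu\mp\beta$. The process is therefore

- ergodic for $|\nu|<\beta$,
- null recurrent for $|\nu|=\beta$,
- transient for $|\nu|>\beta$.

Noise-free forecasts can be misleading here. For $(\nu,\beta,\alpha)=(0,1,3)$, a noise-free increment of at least $1$ is always followed by another. Such forecasts grow linearly, although the process is ergodic.

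## 4 Discussion

**Why noise does not help.** A seasonal skip connection can hold values of size $R$ for order $R$ steps, during which the noise accumulates only to order $\sqrt R$. Relative precision therefore improves far from the origin. Our construction also uses the accumulated noise as a timer, which ends a computation while its data are still accurate.

**Practical advice.** Multiplying the skip connection by a factor of modulus below one guarantees ergodicity (Trapletti et al., 2000). With an undamped skip connection of lag one, it suffices to determine the signs of $\mu_\pm$. Theorem 2 is a worst-case statement, and sufficient conditions may still succeed on a particular trained model.

**Remaining cases.** Theorem 2 rules out a general criterion on the unit circle. We do not determine the smallest undecidable lag, and lags $2$ to $11$ remain open.

## References

E. Asarin and O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. *Journal of Computer and System Sciences*, 57, 1998.

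B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

V. Blondel, O. Bournez, P. Koiran, and J. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences*, 62, 2001.

M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138, 1995.

M. Braverman, A. Grigo, and C. Rojas. Noise vs computational intractability in dynamics. In *Innovations in Theoretical Computer Science*, 2012.

K. S. Chan, J. Petruccelli, H. Tong, and S. Woolford. A multiple-threshold AR(1) model. *Journal of Applied Probability*, 22, 1985.

J. G. Dai. On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. *Annals of Applied Probability*, 5, 1995.

D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27, 2002.

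N. Georgiou and A. Wade. Non-homogeneous random walks on a semi-infinite strip. *Stochastic Processes and their Applications*, 124, 2014.

P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1, 1960.

F. Leisch, A. Trapletti, and K. Hornik. Stationarity and stability of autoregressive neural network processes. In *Advances in Neural Information Processing Systems 11*, 1999.

W. Maass and E. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 11, 1999.

M. Meitz and P. Saikkonen. Subgeometrically ergodic autoregressions. *Econometric Theory*, 38, 2022.

S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Second edition, Cambridge University Press, 2009.

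M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

M. Toller, B. C. Geiger, and H. Hussain. Activation bottleneck: Sigmoidal neural networks cannot forecast a straight line. arXiv:2406.02146, 2024.

A. Trapletti, F. Leisch, and K. Hornik. Stationary and integrated autoregressive neural network processes. *Neural Computation*, 12, 2000.

## Appendix A. Proofs

We use the following facts about chains of the above kind, with transition operator $P$ (Meyn and Tweedie, 2009, Chapters 8–16). Here $V\ge0$ is measurable, and $V$ and $PV$ are locally bounded.

- **(F1)** The chain is ergodic if $PV-V\le-c<0$ outside a compact set. It is also ergodic if the expected return time to some small set of positive measure is bounded on that set.
- **(F2)** The chain is not transient if $V\to\infty$ at infinity and $PV\le V$ outside a compact set.
- **(F3)** An ergodic chain hits the unit ball in finite expected time from Lebesgue-almost every state.
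- **(F4)** If $V\ge1$ tends to infinity and $PV\le\lambda V+C$ with $\lambda<1$, then the chain is ergodic. For bounded $f$, the distance of $P^tf$ from its stationary mean is at most $C'\lambda_1^tV$, for some $\lambda_1<1$.

### A.1 Proof of Theorem 1

Put $m_\pm=\pm\mu_\pm$. The claim is that the process is ergodic, null recurrent or transient according as $\max(m_+,m_-)$ is negative, zero or positive.

*Proof.* Let $u_t=y_t-\sum_i\varphi_iy_{t-i}$, and let $D_t$ collect the consecutive differences of $X_t$. Since $\varphi(1)>0$, the pair $(u,D)$ is a linear coordinate system, and

$$u_{t+1}=u_t+g(X_t)+\varepsilon_{t+1},\qquad D_{t+1}=AD_t+(g(X_t)+\varepsilon_{t+1})e_1.$$

Here $A$ is the companion matrix of $\varphi$. Choose a norm with $\|A\|\le\rho<1$.

Let $P_\pm$ be the transition operator of (2). Fact (F4) applies with $V=(1+\|D\|)^{1/2}$. Hence $h_\pm=\sum_{t\ge0}(P_\pm^tg_\pm-\mu_\pm)$ satisfies

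$$P_\pm h_\pm-h_\pm=\mu_\pm-g_\pm,\qquad |h_\pm(D)|\le C(1+\|D\|)^{1/2}.$$

Define

$$Z_\pm=\pm(u+h_\pm(D)),\qquad U=\frac{e^{\|D\|}}{1+u^2},\qquad E_\pm=\{\pm u>0,\ \|D\|\le|u|^{1/2}\}.$$

Since $g$ is bounded, $PU\le Ce^{\rho\|D\|}/(1+u^2)$. Thus, for some $b$,

$$PU-U\le-\frac U2+\frac{b\,\mathbf 1\{\|D\|\le b\}}{1+u^2}.\tag{3}$$

The one-step increment $\zeta$ of $Z_\pm$ satisfies $|\zeta|\le C(1+\|D\|+|\varepsilon|)$. On $E_\pm$, each first-layer unit is either independent of $u$ or exponentially close to its limit. So $|g-g_\pm|=O(e^{-c|u|})$ there. Comparing the two Gaussian transition densities gives $\mathbb E\zeta=m_\pm+O(e^{-c'|u|})$ on $E_\pm$.

Moreover, $v=\mathbb E\zeta^2$ is bounded away from zero on $\{\|D\|\le b\}$. Indeed, up to sign and an additive constant, $\zeta$ equals $\xi+h_\pm(AD+\xi e_1)$, where $\xi$ is Gaussian with unit variance and bounded mean. As $h_\pm$ is sublinear, this quantity exceeds $1$, and falls below $-1$, with probabilities bounded away from zero.

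Let $f$ be smooth and nondecreasing, zero on $(-\infty,0]$, and equal for large $z$ to one of $z$, $\sqrt z$, $1-z^{-1/2}$, $z-\sqrt z$. As $(u,D)\to\infty$,

$$Pf(Z_\pm)-f(Z_\pm)=\mathbf 1_{E_\pm}\left(m_\pm f'(Z_\pm)+\tfrac v2f''(Z_\pm)\right)+o(U).\tag{4}$$

To see this, note that on $E_+\cup E_-$ the event $|\varepsilon|>|u|^{1/2}$ contributes an exponentially small amount. On $E_\pm$ we have $Z_\pm\sim|u|$, and the Taylor remainder is $O(|u|^{-5/2}(1+\|D\|)^3)=o(U)$. On $E_\mp$, both values of $f$ vanish off that event. Outside $E_+\cup E_-$, the left side is $O(1+\|D\|)$, whereas $U\ge e^{\|D\|}/(1+\|D\|^4)\to\infty$.

We combine (3) and (4) in four ways.

*Both $m_\pm<0$.* Take $f(z)=z$ for large $z$, and $V=f(Z_+)+f(Z_-)+U$. Then $PV-V\le-c$ outside a compact set, and (F1) gives ergodicity.

*Both $m_\pm\le0$.* Take the same $V$ with $f(z)=\sqrt z$. It tends to infinity. On $\{\|D\|\le b\}$, the negative term of order $|u|^{-3/2}$ in (4) dominates the positive term in (3). So (F2) excludes transience.

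*Some $m_\pm>0$.* Take $f(z)=1-z^{-1/2}$ and $V=1-f(Z_\pm)+U$. For small $\eta$, the set $\{V<\eta\}$ lies far out in $E_\pm$, where $PV\le V$. From a state with $V<\eta/2$, the supermartingale inequality shows that the chain stays in this set forever with probability at least $1/2$. It is therefore transient.

*Some $m_\pm=0$.* Take $f(z)=z-\sqrt z$ and $V=f(Z_\pm)-U$. For large $L$, we have $PV\ge V$ on $\{V>L\}$, and this set has positive measure and misses the unit ball. Also $V\le C(1+|u|)$ everywhere. Start in $\{V>L\}$ and let $\tau$ be the exit time. If $\mathbb E\tau<\infty$, then $\sup_{t\le\tau}|u_t|$ is integrable by Wald's identity. Optional stopping and the reverse Fatou lemma would give $L<V(X_0)\le\mathbb EV(X_\tau)\le L$. Hence $\mathbb E\tau=\infty$, and (F3) excludes ergodicity. ∎

### A.2 Proof of Theorem 2

Fix a two-counter machine started with empty counters. Put $\sigma=1$ if it halts and $\sigma=-1$ otherwise. For each $\chi\in\{-1,1\}$ we construct, without knowing $\sigma$, a process that is ergodic if $\chi\sigma=-1$ and transient if $\chi\sigma=1$.

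We first design its motion far from the origin. A fast subsystem determines $\sigma$. A slow oscillator restarts that subsystem repeatedly and grows or shrinks according to its answer. We then realize this motion in one scalar series. All norms in this subsection are maximum norms.

**Switching systems.** Let $\operatorname{Sgn}x=\{\operatorname{sign}x\}$ for $x\ne0$ and $\operatorname{Sgn}0=[-1,1]$. Put $H=(1+\operatorname{Sgn})/2$. A *switching system* is an inclusion

$$\dot w\in\nu+\sum_j\beta_j\operatorname{Sgn}\ell_j(w),$$

with finitely many rational vectors $\nu,\beta_j$ and nonzero rational linear forms $\ell_j$. Its *speed* is $\|\nu\|+\sum_j\|\beta_j\|$. A *$\delta$-solution* is a continuous curve

$$w(t)=w(0)+\int_0^t\Big(\nu+\sum_j\beta_j\lambda_j\Big)+N(t),\qquad \|N(t)-N(t')\|\le\delta|t-t'|^{1/2}+\delta^2,$$

whose measurable multipliers $\lambda_j\in[-1,1]$ equal $\operatorname{sign}\ell_j(w)$ whenever $|\ell_j(w)|>\delta^2$. We call the integrand the *drift*. A *solution* is a $0$-solution.

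Suppose $N$ varies by $O(d)$ on an interval, with $d\ge\delta^2$. Let $\Phi\ge0$ be a Lipschitz function of the state whose rate of change under the drift is at most $-\kappa$ wherever $\Phi$ exceeds a suitable multiple of $d$. Then, for $t'\le t$ in the interval,

$$\Phi(t)\le\max\{\Phi(t')-\kappa(t-t'),0\}+O(d).\tag{5}$$

This follows by integrating along $w-N+N(t')$, which moves with the drift and stays within $O(d)$ of $w$.

We also use the *gate*

$$\Gamma(\xi,\gamma)=\operatorname{Sgn}(\xi-\gamma)+\operatorname{Sgn}(\xi+\gamma).$$

It vanishes for $|\xi|<|\gamma|$, equals $2\operatorname{sign}\xi$ for $|\xi|>|\gamma|$, and never has the sign opposite to $\xi$.

#### Step 1: The computer

By inserting idle steps, assume that the machine tests and updates its two counters alternately. Number its states $1,\dots,I$. Encode a state $i$ and a counter value $n$ as $(2i+2^{-n})/(2I+2)\in(0,1)$.

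Let $\zeta_0=\zeta_1$ encode the initial state and zero. At step $k$, the active counter is read from $\zeta_k$ and the current state from $\zeta_{k+1}$. Let $\zeta_{k+2}$ encode the new state and the updated counter, or let $\zeta_{k+2}=16$ if the machine halts.

The two encoded states and the zero test divide the pairs $(\zeta_k,\zeta_{k+1})$ among finitely many disjoint closed boxes. Enlarge these slightly, keeping them disjoint. On each box $Q$, the update is a rational affine function $F_Q$ with Lipschitz constant at most $2$. For sufficiently large rational $\Lambda$, the function

$$F=\max_Q\big(F_Q-\Lambda\operatorname{dist}(\cdot,Q)\big)$$

agrees with $F_Q$ on each $Q$. Multiply all constant terms in this expression by a new variable $u$ to obtain its homogeneous version $\hat F(z_1,z_2,u)$. Put

$$G=\tfrac14\max\big\{-16u,\ \min\{\hat F(z_1,z_2,u),\ 32u-16|h|\}\big\},\qquad u=|c_1+2c_2|.$$

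Differences of maxima of linear forms are closed under linear combinations and maxima. We can therefore compute a representation $G=f_1-f_2$, where $f_i=\max_lf_{il}$ and the $f_{il}$ are linear in $(z_1,z_2,c_1,c_2,h)$.

With $K=10^4$, the *computer* is the following system in nine coordinates:

$$\begin{aligned}
\dot c_1&\in-3\operatorname{Sgn}c_2-\operatorname{Sgn}c_1,\qquad \dot c_2\in3\operatorname{Sgn}c_1-\operatorname{Sgn}c_2,\qquad \dot h=0,\\
\dot z_3&\in-5K\,\Gamma\big(z_3-v_1+v_2,\ K(c_1-c_2)\big),\\
\dot z_1&\in-5K\,\Gamma\big(z_1-z_2/4,\ Kc_1\big),\\
\dot z_2&\in-5K\,\Gamma\big(z_2-z_3,\ K(c_1+c_2)\big),\\
\dot v_i&\in K'\Big(2\sum_lH(f_{il}-v_i)-1\Big),\qquad i=1,2,\\
\dot o&\in20K\Big(\sum_{\pm,\pm}\operatorname{Sgn}(o+z_3\pm5c_1\pm5c_2)-3\operatorname{Sgn}o\Big).
\end{aligned}$$

Here $K'$ exceeds by one the largest rate at which the drift can change any $f_{il}$. We call $c$ the clock, $z$ the registers, $h$ the timer and $o$ the output.

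Add $s-12$ coordinates with zero drift and denote the whole vector by $q\in\mathbb R^{s-3}$. Let $q^0$ have $c=(1,0)$, $z_1=z_2=z_3=\zeta_0$, $v_i=f_i$, and all other coordinates zero.

**Lemma 4.** *Consider $\delta$-solutions of the computer on a fixed interval $[0,T]$, with $\delta\to0$. Suppose that $q(0)=\alpha_0q^0+O(\delta)$, that $\alpha_0\to\alpha\in(0,T)$, and that $|h(\alpha_0/2)|\ge\delta^{6/5}$. Then $\liminf\sigma\,o(t)>0$ for every $t\in[\alpha,T]$.*

*Proof.* *The clock.* From $(\alpha_k,0)$, the exact clock moves with velocity $(-4,2)$ to $(0,\alpha_k/2)$. It then moves with velocity $(-2,-4)$ to $(-\alpha_k/4,0)$. We call this a *round*. The next round is its reflection at a quarter of the scale.

Both axes are crossed at speed at least $2$, whatever the undetermined multiplier is. A perturbed round therefore stays within $O(d_k)$ of the exact one, where $d_k=\delta\sqrt{\alpha_k}$. End it at a zero $t_{k+1}$ of $c_2$ near the predicted time, and set $\alpha_{k+1}=|c_1(t_{k+1})|=\alpha_k/4+O(d_k)$.

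We only use rounds with $\alpha_k\ge\delta^{3/2}$. In these, $d_k/\alpha_k\le\delta^{1/4}$, and summing geometric series gives

$$\alpha_k\asymp4^{-k},\qquad t_k=(\alpha_0-\alpha_k)/2+O(\delta).\tag{6}$$

*The registers.* The drift reduces $|v_i-f_i|$ at rate at least $1$. Applying (5) over two consecutive rounds gives $v_1-v_2=G+O(d_k)$ in round $k$, uniformly in $k$.

The forms $c_1-c_2$, $c_1$ and $c_1+c_2$ vanish in this order in the exact round. They have modulus at most $\alpha_k/200$ in three disjoint time windows. During the first, $u=\alpha_k+O(d_k)$.

Suppose the registers start the round with modulus at most $17\alpha_k$. While they stay below $20\alpha_k$, so do their targets $v_1-v_2$, $z_2/4$ and $z_3$, because $|G|\le8u$. Outside its own window, each register then has zero drift. Inside the window, its target is consequently constant up to $O(d_k)$.

The register drifts only towards this target, which preserves the bound $20\alpha_k$. It is pushed at speed $10K$, while the gate closes at speed at most $8K$. By (5), it is within $O(d_k)$ of the target when the gate closes, and it keeps that value up to $O(d_k)$ for the rest of the round. Thus the round performs, with error $O(d_k)$,

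$$z_3\leftarrow G,\qquad z_1\leftarrow z_2/4,\qquad z_2\leftarrow z_3.$$

Let $e_k$ be the distance of $(z_1,z_2)(t_k)/\alpha_k$ from $(\zeta_k,\zeta_{k+1})$. As long as the machine is running, $e_k$ is small and $|h(t_k)|\le\alpha_k$, we obtain

$$e_{k+1}\le2e_k+O(2^k\delta).$$

Hence $e_k=O((k+1)2^k\delta)$, which tends to zero uniformly over the rounds considered. This also maintains the bound $17\alpha_k$.

*The decisive round.* If the machine halts, it does so in a fixed round. Since $h=O(\delta)$, the timer does not interfere, and that round writes the value $16$ in units of the new scale, up to a vanishing error.

Suppose it does not halt. For $\alpha_k\asymp\delta^{13/10}$, equation (6) gives $|h(t_k)-h(\alpha_0/2)|=O(\delta^{3/2})$, so $|h(t_k)|>\alpha_k$. Consider the first round in which this inequality holds. Up to a vanishing error, it writes a value in $[-16,1]$. In the following round $|h|\ge3u$ during the first window, so the value written is $-16$.

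In either case there is a round, ending at a time $t_*\le\alpha_0/2+O(\delta)$, after which $\sigma z_3\ge15A$, where $A=|c_1|+|c_2|\ge\delta^{3/2}$. Up to that time, $\sigma z_3\ge-1.1\alpha_k$ in each round $k$.

*The output.* Before $t_*$, suppose that $-\alpha_k/10<\sigma o<-\delta^2$. Since $A\ge\alpha_k/4-O(d_k)$, at least one of the four multipliers in the sum for $\dot o$ equals $\sigma$. The drift of $\sigma o$ is then at least $20K(-2+3)$. The argument for (5), applied round by round, gives $\sigma o\ge-O(d_k)$.

Therefore $\Phi=\sigma(o+z_3)-5A$ is at least $9A$ at $t_*$. While $\Phi>\delta^2$, all four multipliers equal $\sigma$, and the drift of $\sigma o$ is at least $20K$. The other terms of $\Phi$ have drift at most $10K+40$ in modulus. Thus

$$\Phi(t_*+t)\ge9\delta^{3/2}+t-O(\delta\sqrt t+\delta^2)>\delta^2.$$

So $\sigma o$ has drift at least $20K$ at all times after $t_*$, which proves the lemma. ∎

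#### Step 2: Restarting the computer

Write the computer as $\dot q\in\nu^0+\mathcal Q(q)$, with constant term $\nu^0$. Let $V\ge1$ bound its speed and $\|q^0\|$. Put $M=200V$ and $\xi=q-bq^0/10$. On $w=(a,b,q)\in\mathbb R^{s-1}$, define

$$\begin{aligned}
\dot a&\in-\operatorname{Sgn}b-\tfrac\chi2\operatorname{Sgn}o,\qquad \dot b\in\operatorname{Sgn}a,\\
\dot q&\in-\nu^0\operatorname{Sgn}a+\mathcal Q(q)-M\big(\Gamma(\xi_i,Ma)\big)_i.
\end{aligned}\tag{7}$$

This system is symmetric under $w\mapsto-w$. Its drift increases $\|\xi\|$ at rate at most $2V$. It decreases $\|\xi\|-M|a|$ at rate at least $1$ while this quantity is positive, because $2V-2M+3M/2\le-1$. From any state, $a$ vanishes within time $O(|a|+|b|)$.

Consider a solution starting at $a=0$, $b=\rho>0$. Until the next zero of $a$, we have $a<0$ and $b=\rho-t$. Moreover, $\dot a\in[-3/2,-1/2]$ before time $\rho$, and $\dot a\in[1/2,3/2]$ afterwards. This *half-turn* therefore has a duration $\theta\in[4\rho/3,4\rho]$, during which $|a|+|b|\ge\rho/6$. It ends at $b=-\rho^+$, where

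$$\rho^+=\theta-\rho=\rho+\frac\chi2\int_0^\theta\lambda_o,\tag{8}$$

and $\lambda_o$ is the multiplier of $\operatorname{Sgn}o$ in the equation for $a$.

If $\xi(0)=0$, then $\|\xi(t)\|\le2Vt$, while $|a(t)|\ge\min(t,\theta-t)/2$. Hence

$$\|\xi(t)\|<M|a(t)|\qquad\text{for }0<t\le\theta-\rho/10.\tag{9}$$

On this interval the new gates vanish and $q$ follows the computer.

#### Step 3: Marking the seasons

A scalar autoregression applies the same function in every season. We therefore need a system that is invariant under cyclic shifts of its coordinates. One large coordinate will mark the start of the cycle.

Let $V_1$ be the speed of (7), and put $L=4V_1+1$. Append a coordinate $r$ with

$$\dot r\in-L+2L\sum_{i,\pm}H(\pm4w_i-r)-4sL\sum_{i,\pm}H(\pm2w_i-r).$$

Then

$$\dot r\le-L\ \text{ if }r>4\|w\|\text{ or }r<2\|w\|,\qquad \dot r\ge L\ \text{ if }2\|w\|<r<4\|w\|.\tag{10}$$

Change coordinates by $x_0=r$ and $x_i=\pi_ir+\omega w_i$ for $1\le i<s$. Call the resulting system $\mathcal P$, and define the cones

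$$\mathcal C=\{r>0,\ \|w\|\le r\},\qquad \mathcal D=\{r>0,\ 2\|w\|\le r\}.$$

Let $(Sx)_i=x_{i+1}$, with indices modulo $s$. Choose rational $\pi_i\in(1/5,1/4)$ and $\omega>0$ so that:

1. On $\mathcal C$, all ratios $x_i/x_0$ with $i\ne0$ lie in $[1/5,1/4]$.
2. Each form of $\mathcal P$, and each form $\pm w_i-r$, has a constant nonzero sign on $S^m\mathcal C$ for every $m\ne0$.

Such a choice exists and can be computed. Each of these forms has a nonzero $w$-part $\sum_i\gamma_iw_i$. With $\pi_0=1$, its value at $S^mx$, for $x\in\mathcal C$ and $r=1$, is

$$\omega^{-1}\sum_i\gamma_i(\pi_{i+m}-\pi_i\pi_m)+O(1).$$

The sum is a polynomial in $\pi$ with nonzero quadratic part. Choose $\pi$ outside the zero sets of these finitely many polynomials, and then choose $\omega$ small.

The *$m$-th rotation* of a term $\beta\operatorname{Sgn}\ell(x)$ is $S^{-m}\beta\operatorname{Sgn}\ell(S^mx)$. Constant terms rotate in the same way. The *cyclic sum* of a system is the sum of its $s$ rotations.

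Let $V_2$ be $s$ times the speed of $\mathcal P$. On $\mathcal C$, the nontrivial rotations of $\mathcal P$ add a constant vector $\bar\nu$ with $\|\bar\nu\|\le V_2$. With $\mathbf e_k$ denoting the unit vectors, let $\mathcal S$ be $\mathcal P$ with the additional terms

$$-\bar\nu_0\mathbf e_0-(2V_2+1)\mathbf e_0\sum_{i,\pm}H(\pm w_i-r)+\sum_{k=1}^{s-1}\kappa_k\mathbf e_kH(x_0-2x_k)+K''\mathbf e_0H(-x_0).\tag{11}$$

On $\mathcal C$, each $H(x_0-2x_k)$ equals $1$ and its nontrivial rotations vanish. We can thus choose $\kappa_k$ to cancel all added constants in coordinate $k$ of the cyclic sum on $\mathcal C$. Let $K''$ exceed by one the total speed of all rotations of the other terms. The last term and its rotations vanish on $\mathcal C$.

Let $\mathcal S^\circ$ be the cyclic sum of $\mathcal S$. It agrees with $\mathcal P$ in the interior of $\mathcal C$. Its solutions have two further properties.

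**(P1)** *Outside the origin and the rotations of $\mathcal D$, the norm $\|x\|$ decreases at rate at least $1$.*

By symmetry, let coordinate $0$ attain the norm. If $x_0<0$, the last term of (11) gives $\dot x_0\ge1$. If $x_0>0$, that term vanishes, as do all $\kappa$-terms acting on coordinate $0$. For $x\notin\mathcal C$, the second term of (11) then gives $\dot x_0\le2V_2-(2V_2+1)$. For $x\in\mathcal C\setminus\mathcal D$, equation (10) gives $\dot x_0\le-L$.

**(P2)** *A solution cannot enter a rotation of $\mathcal D$ without first reaching the origin.*

Just before such an entry into $\mathcal D$, the solution would lie in the interior of $\mathcal C$. There $2\|w\|-r$ increases while it is positive, by (10).

#### Step 4: The network and its scaling limits

Write $\mathcal S$ as $\dot x\in\nu+\sum_j\beta_j\operatorname{Sgn}\ell_j(x)$, and put $Y_t=(y_{t-s},\dots,y_{t-1})$. Our process is

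$$y_t=y_{t-s}+\sum_{i=0}^{s-1}\Big(\nu_i+\sum_j\beta_{j,i}\tanh\ell_j(Y_{t-i})\Big)+\varepsilon_t.\tag{12}$$

The network is shallow and rational, and it uses at most $2s$ lags.

Let $B_n=(y_{ns},\dots,y_{ns+s-1})$, with initial state $(B_{-1},B_0)$. For large $R$, set $x^R(n/R)=B_n/R$ and interpolate linearly. Fix a horizon $T$, and put $\delta_0=R^{-0.499}$ and $\delta=R^{-0.49}$.

For each rotation of $x^R$, read off the coordinates $(r,a,b,q)$. *Mark* a grid time in $[0,T]$ if

$$ab<0,\qquad\delta\le|a|\le2\delta,\qquad|b|\ge R^{-0.01},$$

and this rotation has no mark in the preceding $R^{-0.01}$ time units. The marks are stopping times, and there are $O(R^{0.01})$ of them. Call a path *good* if:

- **(G1)** Every sum of $k$ consecutive noise blocks up to time $T+1$ has norm at most $\sqrt k\log R$.
- **(G2)** At each mark, the current $h$ plus the $h$-coordinate of the rescaled noise over the next $|b|/20$ time units has modulus at least $2\delta^{6/5}$.

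Gaussian tail bounds show that (G1) fails with probability $O(1/R)$. Given the past, the quantity in (G2) is Gaussian with standard deviation at least $cR^{-0.505}$. So (G2) fails with probability $O(R^{0.01-0.588+0.505})$. For large $R$, uniformly in the initial state,

$$\mathbb P(\text{the path is not good})\le R^{-0.05}.\tag{13}$$

For a solution of $\mathcal S^\circ$, call $t_0$ a *restart* if $a(t_0)=0$, $\rho=|b(t_0)|>0$, and both $x\in\mathcal D$ and $\|\xi\|\le M|a|$ hold on a nondegenerate closed interval ending at $t_0$. Call the solution *faithful* if every half-turn that begins at a restart and is completed within $\mathcal D$ satisfies

$$\chi\sigma(\rho^+-\rho)\ge\rho/3,\tag{14}$$

and the same holds for every rotation of the solution.

**Lemma 5.** *Every sequence of good paths with $R\to\infty$ and bounded $x^R(0)$ has a subsequence that converges uniformly on $[0,T]$ to a faithful solution of $\mathcal S^\circ$.*

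*Proof.* The number $\tanh\ell_j(Y_{ns+m})$ enters $s$ consecutive updates in (12), with weights $\beta_{j,0},\dots,\beta_{j,s-1}$. Its total contribution to the blocks is that number times $S^{-m}\beta_j$. By (G1), $Y_{ns+m}=S^mB_n+O(\log R)$ for $n\ge1$.

Whenever $|\ell_j(S^mx^R)|>\delta_0^2$, replacing tanh by the sign causes an error smaller than every power of $1/R$. Thus $x^R$ is a $\delta_0$-solution of $\mathcal S^\circ$, in either coordinate system. Its perturbation $N$ is the rescaled noise sum up to $O(\log R/R)$, including the boundary terms from incomplete groups of updates.

The integrals of the multipliers are $1$-Lipschitz. By Arzelà–Ascoli they converge along a subsequence, and so do the paths. The limiting multipliers have the prescribed sign wherever their form is nonzero. Hence the limit is a solution.

Let $t_0$ be a restart whose half-turn is completed within $\mathcal D$. On this half-turn and shortly before it, the approximating paths lie in a compact part of the interior of $\mathcal C$. Their $w$-coordinates are therefore $\delta_0$-solutions of (7). By the symmetry of (7), assume $b(t_0)=\rho>0$.

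Near $t_0$, the drift of $a$ lies in $[-3/2,-1/2]$, so the approximating $a$ has a zero $\tau\to t_0$. Applying (5) to the positive part of $\|\xi\|-M|a|$ gives $\|\xi(\tau)\|=O(\delta_0)$. Afterwards,

$$\|\xi(t)\|\le2V(t-\tau)+O(\delta_0).$$

Some grid time just after $\tau$ meets the three marking inequalities, so there is a mark $\tau'\to t_0$. The bounds on the drift of $a$ force $\delta/2\le\tau'-\tau\le5\delta$.

Since $\delta_0/\delta\to0$, the gates in (7) vanish and $a<-\delta_0^2$ on $[\tau',t_0+\rho/2]$. By (9) and uniform convergence, this remains true until $\tau'+\theta-\rho/10$. From $\tau'$ on, $q$ is thus a $\delta$-solution of the computer. It starts at $\alpha_0q^0+O(\delta)$, with $\alpha_0=b(\tau')/10$. As $h$ has zero drift, (G2) supplies the remaining hypothesis of Lemma 4.

In the limit, therefore, $\lambda_o=\sigma$ throughout the half-turn, except possibly in its first and last $\rho/10$ time units. Equation (8) gives

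$$\chi\sigma(\rho^+-\rho)\ge\tfrac12\big(\theta-\tfrac25\rho\big)\ge\rho/3.\qquad∎$$

#### Step 5: Ergodicity when $\chi\sigma=-1$

We claim that every faithful solution with $\|x(0)\|\le2$ reaches the origin by a fixed time $T_0$.

Suppose it remains in $\mathcal D$. By (10) and Step 2, after a bounded time we have $r\le4\|w\|$ and $\|\xi\|\le M|a|$. At each later zero of $a$ we have $b\ne0$, since otherwise $w=0$ and $r=0$. These zeros are therefore restarts. By (14), each half-turn multiplies $\rho$ by at most $2/3$, so their total duration is at most $12\rho$. At its end $w=0$ and $r=0$, a contradiction.

The solution thus leaves $\mathcal D$, and likewise any rotation of it, within bounded time. Properties (P2) and (P1) now prove the claim.

Take $R=\|B_0\|$ large. By Lemma 5, every good path reaches $\|B_n\|\le R/4$ within $\lceil T_0R\rceil$ blocks. Stop at the first such block, or at this horizon, and call the stopping time $\tau$. Since the network is bounded, $\|B_\tau\|/R$ has a uniformly bounded second moment. Equation (13) and Cauchy–Schwarz give

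$$\mathbb E\|B_\tau\|\le R/2\qquad\text{for }R\ge R_0.$$

Iterating, the expected number of blocks needed to reach $\{\|B\|\le R_0\}$ is at most $2(T_0+1)\|B_0\|$.

The set of states whose latest block has norm at most $R_0$ is small. Indeed, boundedness of the network gives a uniform lower bound on the density of the next $2s$ values on the unit cube. The expected return time to this set is bounded on it. By (F1), the process is ergodic.

#### Step 6: Transience when $\chi\sigma=1$

Let $x^*$ have coordinates $w=(0,1,q^0/10)$ and $r=4\|w\|$. Consider a faithful solution starting sufficiently close to $x^*$.

By Step 2, $|a|+|b|$ stays bounded away from zero during any fixed number of half-turns. By (10), $|r-4\|w\||$ decreases to zero at rate at least $1$. The solution therefore stays in $\mathcal D$. When it first reaches $a=0$, $b<0$, it is at a restart with $\rho\in[1/4,4]$ and $r=4\|w\|$.

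Each further half-turn multiplies $\rho$ by at least $4/3$. After nine of them, the solution is at $\mu x^*$ for some $\mu\ge2$. This takes at most a fixed time $T_1$, during which $\|x\|\ge c$ for a fixed $c>0$.

Fix a sufficiently small $\eta>0$, and say that a block $B$ is *aligned at scale $R$* if $\|B/R-x^*\|\le\eta$. By Lemma 5, for large $R$ every good path from such a block becomes aligned at some scale $R'\ge2R$ within $(T_1+1)R$ blocks. Meanwhile its blocks have norm at least $cR/2$.

Repeat the argument at the first such time, using the strong Markov property. By (13), the probability that some stage fails is at most

$$\sum_{k\ge0}(2^kR)^{-0.05}<1$$

for large $R$. So $\|B_n\|\to\infty$ with positive probability, and the process is transient.

The choices $\chi=-1$ and $\chi=1$ give the two networks of Theorem 2. ∎

### A.3 Proof of Corollary 3

The claim is that ergodicity and transience can be certified at lag $1$, and that neither they nor their negations can always be certified at lags $s\ge12$.

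*Proof.* Let $s=1$, so that $\varphi=1$. The limits $g_\pm$ are shallow rational networks computable from $g$. From any state of (2), the next $p-1$ values have a density on the unit cube that is bounded below by a positive constant computable from the output weights. Doeblin's argument gives a computable geometric bound on $|P_\pm^tg_\pm(0)-\mu_\pm|$.

Each $P_\pm^tg_\pm(0)$ is a Gaussian integral of a computable function with a known bound and Lipschitz constant. Hence $\mu_\pm$ can be computed to any precision. By Theorem 1, ergodicity and transience are characterized by strict inequalities in $\mu_\pm$. Both sets are therefore recursively enumerable.

The two-counter machines that never halt from empty counters do not form a recursively enumerable set (Minsky, 1967). For $s\ge12$, Theorem 2 reduces that set to the ergodic networks, to the transient networks, and to the complement of each. ∎
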